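# THE SHAPE OF A REGULAR MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

Suppose that $d$ linear functionals are estimated over a convex class in Gaussian white noise, and that the moduli of their linear combinations are regular with exponent $r$. We determine how the asymptotic minimax affine risk can depend on the combination. For $0<r\le1$, its normalized square root can be any seminorm obeying a vector Riesz–Thorin inequality, and no other. For $r=0$ every normalized seminorm occurs. For $r=1$ the risk is asymptotically a quadratic form, and an affine estimator of the whole vector is efficient. Under squared Euclidean loss, the largest ratio of minimax affine risk to minimax risk that can persist at all small noise levels has order $d^{1-r}$ over symmetric classes and $d^{\min(1,\,2-2r)}$ over general convex classes.

*Key words and phrases.* Affine estimator, asymptotic efficiency, Clarkson inequality, modulus of continuity, regular variation, white noise model.

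## 1. Introduction

Consider the white noise model

$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad -1/2\le t\le 1/2, \tag{1}$$

in which $f$ belongs to a convex class $\mathcal F$ of square integrable functions. Let $L=(L_1,\dots,L_d)$ be a vector of linear functionals and put $\mathcal D=\mathcal F-\mathcal F$. We write $\|\cdot\|$ for the $L_2$ norm and $|\cdot|$ for the Euclidean norm. The moduli of continuity of the combination $a\cdot L$, $a\in\mathbb R^d$, and of the vector $L$ are

$$\omega_a(\varepsilon)=\sup\{a\cdot Lg:\ g\in\mathcal D,\ \|g\|\le\varepsilon\},\qquad \omega(\varepsilon)=\sup_{|a|=1}\omega_a(\varepsilon). \tag{2}$$

It is assumed throughout that $0<\omega(\varepsilon)<\infty$ for $\varepsilon>0$.

The theory for one combination is due to Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994). The function $\omega_a$ is concave, and the minimax affine mean squared error for $a\cdot L$ is

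$$R_A^\star(\sigma;a)=\sup_{\varepsilon>0}\frac{\sigma^2\,\omega_a^2(\varepsilon)}{4\sigma^2+\varepsilon^2}. \tag{3}$$

This exceeds the unrestricted minimax risk by a factor of at most $1.25$. Cai and Low (2003) called a modulus regular with exponent $r\in[0,1]$ if $\omega_a(C\varepsilon)/\omega_a(\varepsilon)\to C^r$ as $\varepsilon\to0$, for every $C>0$. In that case they showed, with $0^0=1$, that

$$R_A^\star(\sigma;a)\sim\tfrac14r^r(1-r)^{1-r}\omega_a^2(2\sigma). \tag{4}$$

They also proved that affine estimators are asymptotically minimax at both endpoints, $r=0$ and $r=1$.

These results treat each $a$ separately. In a parametric problem the risks of different combinations are tied together, because they are the values of one quadratic form, given by the inverse information matrix. We ask what takes the place of this quadratic form when the moduli are regular, and whether the two endpoint results hold for the vector $L$.

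The first question concerns the limits $N(a)$ of $\omega_a(\varepsilon)/\omega(\varepsilon)$, which we call shapes. A shape is clearly a seminorm. Regularity is a condition on the dependence on $\varepsilon$, but it turns out to restrict the dependence on $a$ as well. For $0<r\le1$ we show that the possible shapes are exactly the normalized seminorms for which the Riesz–Thorin theorem between $L_2$ and $L_\infty$ holds, at the exponent $2/r$, for vector-valued functions. Every such shape satisfies Clarkson's inequality, and $N^2$ is within a factor $d^{1-r}$ of a quadratic form. This factor is exact. In particular, every problem with $r=1$ has an asymptotic efficient covariance matrix, even when the rate is slower than parametric. For $r=0$ there is no restriction on the shape.

For the second question, let $R_A^\star(\sigma)$ and $R_N^\star(\sigma)$ be the minimax values of $E|\hat L-Lf|^2$ over affine estimators and over all estimators. Their ratio tends to one when $r=1$. When $r=0$ it need not do so, even for $d=2$. For every $r$ we find the largest possible value of $\liminf_{\sigma\to0}R_A^\star/R_N^\star$ up to absolute constants. It is $d^{1-r}$ over symmetric classes and $d^{\min(1,2-2r)}$ over all convex classes. Symmetry, which plays no role in (3), therefore matters for several functionals, and without it there is an elbow at $r=1/2$.

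Some related work should be mentioned. Efficient linear estimators are known in particular problems with $r=1$, such as those of Golubev, Levit and Tsybakov (1996). For vector targets, linear estimators are nearly minimax under structural conditions on $\mathcal F$; see Donoho, Liu and MacGibbon (1990) and Juditsky and Nemirovski (2018). On $\ell_1$ balls they can lose a factor of about $\sqrt d$; see Donoho and Johnstone (1994) and Juditsky and Nemirovski (2020). Our bounds use only $d$, the exponent and the presence of symmetry. A similar contrast between $\sqrt d$ and $d$ appears in inequalities for widths of symmetric and general convex sets; see Krieg, Novak and Ullrich (2024).

On the geometric side, the closest work is that of Pisier (2010). He described subquotients of spaces obtained by complex interpolation with a Hilbert space through the action of matrices that are bounded in two senses. Our construction of a class with a given shape uses a duality of the same kind, which goes back to Kwapień (1972). The factor $d^{1-r}$ parallels the theorem of Lewis (1978) on subspaces of $L_p$. We do not know of an earlier link between these inequalities and minimax constants.

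Section 2 contains the general theory. Section 3 gives the examples which show that the risk bounds are sharp and which settle the case $r=0$.

## 2. Minimax theory

Write $Y(k)=\int k\,dY$, so that an affine estimator has coordinates $c_i+Y(k_i)$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. A class is symmetric if $\mathcal F=-\mathcal F$.

### 2.1. Regular moduli and their shapes

**DEFINITION 1.** The problem $(L,\mathcal F)$ is *regular with exponent* $r\in[0,1]$ if, for all $a\in\mathbb R^d$ and $C>0$,

$$\omega_a(C\varepsilon)-C^r\omega_a(\varepsilon)=o(\omega(\varepsilon)),\qquad\varepsilon\to0. \tag{5}$$

A function $N$ is a *shape* of the problem if $\omega_a(\varepsilon_n)/\omega(\varepsilon_n)\to N(a)$ for all $a$, along some sequence $\varepsilon_n\to0$.

Condition (5) holds if every $\omega_a$, $a\neq0$, is regular with exponent $r$ in the sense of Cai and Low. It also allows some combinations to be estimable at a faster rate than others.

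By concavity, $a\mapsto\omega_a(C\varepsilon)/\omega(\varepsilon)$ is a seminorm bounded by $\max(1,C)|a|$. These functions are thus equicontinuous. It follows that (5) is uniform over $|a|=1$, that $\omega$ is regular with exponent $r$, and that every sequence $\varepsilon_n\to0$ has a subsequence along which a shape exists. Each shape is a seminorm, *normalized* in the sense that $\max_{|a|=1}N(a)=1$.

Under (5), formula (4) takes the form

$$R_A^\star(\sigma;a)=\tfrac14r^r(1-r)^{1-r}\omega_a^2(2\sigma)+o(\omega^2(\sigma)). \tag{6}$$

The argument is that of Cai and Low (2003). Put $\varepsilon=2C\sigma$ in (3). Along a sequence with shape $N$, the ratio $\omega_a(2C\sigma)/\omega(2\sigma)$ tends to $C^rN(a)$ locally uniformly in $C>0$. Small and large values of $C$ are controlled by the monotonicity of $\omega_a(\varepsilon)$ and of $\omega_a(\varepsilon)/\varepsilon$. Thus $N^2(a)$ describes the dependence of the asymptotic affine risk on $a$.

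**DEFINITION 2.** A finite real matrix $T=(T_{ij})$, with weights $\mu_j\ge0$ and $\nu_i\ge0$, is a *double contraction* if

$$\max_i\sum_j|T_{ij}|\le1\qquad\text{and}\qquad\sum_i\nu_i\Big(\sum_jT_{ij}\xi_j\Big)^2\le\sum_j\mu_j\xi_j^2\quad\text{for all real }\xi_j .$$

**THEOREM 1.** *Let $N$ be a normalized seminorm on $\mathbb R^d$.*

(i) *Let $0<r\le1$ and $q=2/r$. Then $N$ is a shape of some problem that is regular with exponent $r$ if and only if*

$$\sum_i\nu_i\,N\Big(\sum_jT_{ij}a_j\Big)^q\le\sum_j\mu_j\,N(a_j)^q \tag{7}$$

*for every double contraction and all $a_j\in\mathbb R^d$. If (7) holds, there is a problem with a closed symmetric convex class for which $\omega_a(\varepsilon)=N(a)\varepsilon^r$ for all $a$ and all $\varepsilon>0$.*

(ii) *Without any condition, $N$ is the shape of a problem that is regular with exponent $0$ and has $\omega(\varepsilon)\to0$.*

We need two lemmas. For $k\in L_2$ let

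$$\beta(a,k)=\sup_{g\in\mathcal D}|a\cdot Lg-\langle k,g\rangle| .$$

This is the length of the range of the bias of $Y(k)$ as an estimator of $a\cdot Lf$. It is a seminorm in the pair $(a,k)$, possibly with infinite values. The first lemma is the usual duality of optimal recovery; see Donoho (1994).

**LEMMA 1.** *For $\varepsilon>0$, $\ \omega_a(\varepsilon)=\min_k\{\beta(a,k)+\varepsilon\|k\|\}$.*

**PROOF.** Cauchy–Schwarz gives $\omega_a(\varepsilon)\le\beta(a,k)+\varepsilon\|k\|$ for every $k$. For the converse, the convex set $\{(a\cdot Lg,g):g\in\mathcal D\}$ is disjoint from the open convex set $\{(t,g):t>\omega_a(\varepsilon),\ \|g\|<\varepsilon\}$. Some nonzero functional $\lambda t-\langle k,g\rangle$ is therefore at most $c$ on the first set and at least $c$ on the second. Then $\lambda\ge0$ and $0\le c\le\lambda\omega_a(\varepsilon)-\varepsilon\|k\|$, which forces $\lambda>0$. Scale so that $\lambda=1$. Since $\mathcal D$ is symmetric, $\beta(a,k)\le c$. □

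Let $N$ be the shape of a regular problem along $\varepsilon_n$. Put $w_n=\omega(\varepsilon_n)$ and $\beta_n(a,k)=\beta(a/w_n,k/\varepsilon_n)$. By Lemma 1 and (5),

$$\min_k\{\beta_n(a,k)+C\|k\|\}=\omega_a(C\varepsilon_n)/w_n\longrightarrow C^rN(a),\qquad C>0. \tag{8}$$

**LEMMA 2.** *Let $0<r\le1$ and $a\in\mathbb R^d$. Every sequence $k_n$ with $\limsup\beta_n(a,k_n)\le1-r$ satisfies $\liminf\|k_n\|\ge rN(a)^{1/r}$. For some such sequence, $\|k_n\|\to rN(a)^{1/r}$.*

**PROOF.** If $N(a)=0$, use the minimizers in (8) with $C=1$. Otherwise put $C_0=N(a)^{-1/r}$. At $C=C_0$, (8) gives $1\le1-r+C_0\liminf\|k_n\|$, which is the first claim.

Now let $k_n$ be a minimizer in (8) at $C_0$. The pairs $(\beta_n(a,k_n),\|k_n\|)$ are bounded. Any limit point $(b,v)$ satisfies $b+Cv\ge C^rN(a)$ for all $C>0$, with equality at $C_0$. The line is therefore the tangent at $C_0$, so $v=rN(a)^{1/r}$ and $b=1-r$. □

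**PROOF OF THEOREM 1.** Part (ii) is contained in Theorem 5 below. We prove (i).

*Necessity.* For each $a_j$ take the sequence $k_{jn}$ supplied by the second claim of Lemma 2. Put $a_i'=\sum_jT_{ij}a_j$ and $k_{in}'=\sum_jT_{ij}k_{jn}$. The bound on the row sums gives $\limsup\beta_n(a_i',k_{in}')\le1-r$. Hence $\liminf\|k_{in}'\|\ge rN(a_i')^{1/r}$. The second condition of Definition 2, applied to each coordinate in an orthonormal basis of $L_2$, gives

$$\sum_i\nu_i\|k_{in}'\|^2\le\sum_j\mu_j\|k_{jn}\|^2 .$$

Letting $n\to\infty$ yields (7).

*Sufficiency.* Assume (7), and let $a_1,a_2,\dots$ be dense in $\mathbb R^d$. We first construct $k_j\in L_2$ such that, for all finitely supported $c$ with $\sum_j|c_j|\le1$,

$$\|k_j\|^2\le N(a_j)^q,\qquad\Big\|\sum_jc_jk_j\Big\|^2\ge N\Big(\sum_jc_ja_j\Big)^q. \tag{9}$$

Fix $m$, and let $\mathcal G$ be the compact convex set of positive semidefinite $m\times m$ matrices $G$ with $G_{jj}\le N(a_j)^q$. Take finitely many vectors $c^i$ in the $\ell_1$ unit ball of $\mathbb R^m$ and a probability vector $\nu$. Set $A=\sum_i\nu_ic^i(c^i)^\top$. Semidefinite duality gives

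$$\max_{G\in\mathcal G}\operatorname{tr}(GA)=\inf\Big\{\sum_j\mu_jN(a_j)^q:\ \mu\ge0,\ \operatorname{diag}(\mu)\succeq A\Big\}.$$

There is no duality gap, because the problem on the right is strictly feasible. For each feasible $\mu$, the matrix with rows $c^i$ is a double contraction. So (7) gives

$$\max_{G\in\mathcal G}\sum_i\nu_i\Big\{(c^i)^\top Gc^i-N\Big(\sum_jc^i_ja_j\Big)^q\Big\}\ge0 .$$

Since $\nu$ is arbitrary, the minimax theorem provides one $G\in\mathcal G$ for which every term in braces is nonnegative. By compactness, one $G$ does this for all $c$ in the $\ell_1$ unit ball. A diagonal argument in $m$ then gives an infinite positive semidefinite matrix. It is the Gram matrix of vectors $k_j\in L_2$ satisfying (9).

Now define the closed symmetric convex set

$$\Gamma=\{(t,f)\in\mathbb R^d\times L_2:\ |a_j\cdot t-\langle k_j,f\rangle|\le\tfrac12\text{ for all }j\}.$$

If $(t,0)$ is in the span of $\Gamma$, then $a_j\cdot t$ is bounded in $j$, and so $t=0$. Hence $\Gamma$ is the graph of a linear map $L$ over a symmetric convex class $\mathcal F$, and $\mathcal D=2\mathcal F$.

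For $g\in\mathcal D$ with $\|g\|\le\varepsilon$, (9) gives $a_j\cdot Lg\le1+\varepsilon N(a_j)^{1/r}$. By density this holds for every $a$. Applying it to $a/b$ with $b>0$, we obtain

$$\omega_a(\varepsilon)\le\inf_{b>0}\{b+\varepsilon b^{1-1/r}N(a)^{1/r}\}=c_rN(a)\varepsilon^r,\qquad c_r=r^{-r}(1-r)^{r-1}. \tag{10}$$

Conversely, if $\beta(a,k)\le1$, the bipolar theorem places $(a,k)$ in the closed convex hull of the points $\pm(a_j,k_j)$. By (9), $\|k\|\ge N(a)^{1/r}$. By homogeneity, $\|k\|\ge b^{1-1/r}N(a)^{1/r}$ whenever $b>\beta(a,k)$. Lemma 1 now shows that (10) is an equality.

The class $\mathcal F$ is closed, since $\Gamma$ is closed and $L$ is uniformly continuous on $\mathcal F$. Dividing $L$ by $c_r$ completes the proof. □

Particular choices of $T$ turn (7) into explicit statements.

**COROLLARY 1.** *Let $0<r\le1$, $q=2/r$ and $p=2/(2-r)$.*

(a) *Every shape with exponent $r$ satisfies the inequality of Clarkson (1936),*

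$$N(a+b)^q+N(a-b)^q\le2\{N(a)^p+N(b)^p\}^{q/p}. \tag{11}$$

(b) *For $d\ge2$, the normalized $\ell_s$ norm is a shape with exponent $r$ if and only if $p\le s\le q$.*

(c) *For every shape with exponent $r$ there is a positive semidefinite matrix $\Sigma$ such that*

$$a^\top\Sigma a\le N^2(a)\le d^{1-r}\,a^\top\Sigma a\qquad\text{for all }a. \tag{12}$$

*The factor $d^{1-r}$ cannot be reduced for any $d$ or $r$.*

**PROOF.** (a) We may assume that $N(a)$ and $N(b)$ are positive. For $0<\lambda<1$, the matrix with rows $(\lambda,1-\lambda)$ and $(\lambda,\lambda-1)$ is a double contraction with $\nu=(1,1)$ and $\mu=(2\lambda^2,2(1-\lambda)^2)$. Apply (7) to $a/\lambda$ and $b/(1-\lambda)$, with $\lambda=N(a)^p/\{N(a)^p+N(b)^p\}$.

(b) Inequality (11) for the pair $e_1,e_2$ gives $s\ge p$. For the pair $e_1+e_2,\ e_1-e_2$ it gives $s\le q$.

If $p\le s\le q$, write $1/s=(1-r)/s_0+r/2$ with $1\le s_0\le\infty$. In checking (7) we may take all weights positive. A double contraction, acting on $\mathbb C^d$-valued sequences, has norm at most one on $\ell_\infty(\ell_{s_0})$ and from $\ell_2(\mu;\ell_2)$ to $\ell_2(\nu;\ell_2)$. By the Riesz–Thorin theorem for mixed norms [Benedek and Panzone (1961)], it has norm at most one from $\ell_q(\mu;\ell_s)$ to $\ell_q(\nu;\ell_s)$. This is (7).

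(c) After passing to a quotient we may assume that $N$ is a norm. Let $\mathcal M$ be the compact convex hull of $\{xx^\top:N(x)=1\}$. We claim that

$$A,B\in\mathcal M,\quad\lambda>0,\quad\lambda A\preceq B\qquad\Longrightarrow\qquad\lambda\le d^{1-r}. \tag{13}$$

Write $B=\sum_j\mu_jx_jx_j^\top$ and $A=\sum_i\pi_iy_iy_i^\top$, where $N(x_j)=N(y_i)=1$ and $\mu,\pi$ are positive probability vectors. All these vectors lie in the range of $B$. Choose coordinates on that range in which $B$ is the identity, and put

$$T_{ij}=\mu_j\,x_j\cdot y_i/|y_i|,\qquad\nu_i=\lambda\pi_i|y_i|^2 .$$

The absolute row sums are at most one by Cauchy–Schwarz. With $z=\sum_j\mu_j\xi_jx_j$,

$$\sum_i\nu_i(T\xi)_i^2=\lambda z^\top Az\le|z|^2\le\sum_j\mu_j\xi_j^2 .$$

So $T$ is a double contraction. Since $\sum_jT_{ij}x_j=y_i/|y_i|$, (7) gives $\sum_i\nu_i|y_i|^{-q}\le1$. Also $\sum_i\nu_i=\lambda\operatorname{tr}A\le d$. Hölder's inequality yields $\lambda=\sum_i\nu_i|y_i|^{-2}\le d^{1-r}$, proving (13).

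For $\lambda>d^{1-r}$, the compact convex set $\mathcal M-\lambda\mathcal M$ therefore misses the positive semidefinite cone. Separation gives $\Sigma\succeq0$ with $x^\top\Sigma x<\lambda\,y^\top\Sigma y$ whenever $N(x)=N(y)=1$. Normalize so that $\max_{N(x)=1}x^\top\Sigma x=1$, and take a limit point as $\lambda\downarrow d^{1-r}$. This proves (12).

For sharpness, let $N$ be the $\ell_q$ norm and suppose that (12) holds with a factor $\lambda$. Averaging the left inequality over sign vectors gives $\operatorname{tr}\Sigma\le d^r$. Summing the right inequality over $e_1,\dots,e_d$ gives $d\le\lambda\operatorname{tr}\Sigma$. Hence $\lambda\ge d^{1-r}$. □

**REMARK 1.** An extreme shape occurs in a familiar problem. Let $L$ evaluate $f$ at $d$ distinct interior points, over a Hölder class of order $\alpha\le1$, so that $r=2\alpha/(2\alpha+1)$. For small $t$, the element of $\mathcal D$ of least norm with $Lg=t$ is a sum of disjoint bumps. Its squared norm is a constant times $\sum_i|t_i|^q$. The shape is thus the normalized $\ell_p$ norm, and (11) is an equality at $a=e_1$, $b=e_2$.

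**REMARK 2.** The same mechanism shows that, even for $d=1$, not every increasing concave function is a modulus. Put $\Phi(t)=\inf\{\|g\|^2:g\in\mathcal D,\ Lg=t\}$. The parallelogram law gives

$$\Phi(1-\lambda+u)+\Phi(1-\lambda-u)\le2(1-\lambda)^2\Phi(1)+2\lambda^2\Phi(u/\lambda).$$

If $\omega(\varepsilon)=\min\{\varepsilon,(1+\varepsilon)/2\}$, then $\Phi(t)=\max(|t|,2|t|-1)^2$. Letting $\lambda\to0$ gives $(1+2u)^2+(1-u)^2\le2+8u^2$, which is false for small $u>0$.

### 2.2. Efficiency when $r=1$

At $r=1$, (12) says that $N^2$ is a quadratic form. We now show that its matrix is an efficient covariance matrix. A loss $\ell:\mathbb R^d\to[0,\infty)$ is *bowl-shaped* if its sublevel sets are convex and symmetric. Let $Z$ be standard normal in $\mathbb R^d$.

**THEOREM 2.** *Let $(L,\mathcal F)$ be regular with exponent $1$. There are affine estimators $\hat L_\sigma$ with maximum bias $o(\omega(\sigma))$ and covariance matrix $\omega^2(\sigma)\Sigma_\sigma$, where*

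$$a^\top\Sigma_\sigma a=\omega_a^2(\sigma)/\omega^2(\sigma)+o(1).$$

*For every continuous bowl-shaped $\ell$ of at most polynomial growth, both*

$$\sup_{f\in\mathcal F}E\,\ell\Big(\frac{\hat L_\sigma-Lf}{\omega(\sigma)}\Big)\qquad\text{and}\qquad\inf_{\hat L}\sup_{f\in\mathcal F}E\,\ell\Big(\frac{\hat L-Lf}{\omega(\sigma)}\Big)$$

*equal $E\ell(\Sigma_\sigma^{1/2}Z)+o(1)$. In particular, $R_A^\star(\sigma)/R_N^\star(\sigma)\to1$.*

**PROOF.** Let $k_i$ be a minimizer in Lemma 1 for $a=e_i$ and $\varepsilon=\sigma$. Fix $f_0\in\mathcal F$, and give $\hat L_\sigma$ the coordinates $L_if_0+Y(k_i)-\langle k_i,f_0\rangle$. Then $\Sigma_\sigma$ is the Gram matrix of the vectors $\tilde k_i=\sigma k_i/\omega(\sigma)$.

It suffices to argue along a sequence $\sigma_n=\varepsilon_n$ with a shape $N$. By Corollary 1, $N^2(a)=a^\top\Sigma a$. The vector $\tilde k_i$ is a minimizer in (8) at $C=1$. The tangent argument of Lemma 2 therefore gives

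$$\beta_n(e_i,\tilde k_i)\to0,\qquad\|\tilde k_i\|\to N(e_i).$$

The first limit is the assertion about the bias. It also gives $\beta_n(a,\sum_ia_i\tilde k_i)\to0$ for every $a$. By Lemma 2, any limit point $G$ of $\Sigma_{\sigma_n}$ satisfies $G\succeq\Sigma$. Since $G$ and $\Sigma$ have the same diagonal, $G=\Sigma$. Hence $\Sigma_{\sigma_n}\to\Sigma$, and the maximum risk of $\hat L_{\sigma_n}$ tends to $E\ell(\Sigma^{1/2}Z)$.

For the lower bound, let $C_n\to\infty$ so slowly that $\omega_{e_i}(C_n\sigma_n)/(C_nw_n)\to N(e_i)$ for each $i$. Choose $f_i^\pm\in\mathcal F$, depending on $n$, with

$$\|f_i^+-f_i^-\|\le C_n\sigma_n,\qquad L_i(f_i^+-f_i^-)/(C_nw_n)\to N(e_i).$$

Put $g_i=N(e_i)(f_i^+-f_i^-)/(C_n\sigma_n)$. Then $\|g_i\|\le N(e_i)\le1$ and, for large $n$, $\sigma_ng_i\in\mathcal D$. Consequently

$$|\sigma_nL_jg_i/w_n-\langle\tilde k_j,g_i\rangle|\le\beta_n(e_j,\tilde k_j)\to0. \tag{14}$$

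With $j=i$ this shows that $\langle\tilde k_i,g_i\rangle\to N^2(e_i)$, and so $\|g_i-\tilde k_i\|\to0$.

Let $\bar f=(2d)^{-1}\sum_i(f_i^++f_i^-)$ and $f_z=\bar f+\sigma_n\sum_iz_ig_i$. By convexity, $f_z\in\mathcal F$ if $\max_i|z_i|\le C_n/(2d)$. This family is a Gaussian shift in $z$ whose information matrix tends to $\Sigma$. By (14), $(Lf_z-L\bar f)/w_n\to\Sigma z$.

We apply the Hájek–Le Cam theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. For a limiting Gaussian shift with information $I$ and limiting target $Az$, it bounds the asymptotic maximum risk under a continuous bowl-shaped loss from below by the expected loss of a centered normal vector with covariance $AI^{-1}A^\top$. With $z$ restricted to the range of $\Sigma$, this covariance is $\Sigma$, as required.

The last assertion follows by taking $\ell(x)=|x|^2$, since $\operatorname{tr}\Sigma\ge1$. □

### 2.3. The cost of affine estimation

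Let $\Lambda(d,r)$ be the supremum of $\liminf_{\sigma\to0}R_A^\star(\sigma)/R_N^\star(\sigma)$ over all problems with $d$ functionals that are regular with exponent $r$. Let $\Lambda_{\rm sym}(d,r)$ be the same supremum over problems with a symmetric class.

**THEOREM 3.** *For all $d\ge1$ and $0\le r\le1$,*

$$\tfrac1{100}\,d^{\min(1,2-2r)}\le\Lambda(d,r)\le\tfrac54\,d^{\min(1,2-2r)}, \tag{15}$$

$$\tfrac1{50}\,d^{1-r}\le\Lambda_{\rm sym}(d,r)\le\tfrac54\,d^{1-r}. \tag{16}$$

**PROOF.** The lower bounds are trivial for $r=1$. For $r<1$ they follow from Theorems 4 and 5.

For the upper bounds we use rectangular subproblems, as in Donoho, Liu and MacGibbon (1990). They showed that the minimax risk for a normal mean in $[-\tau,\tau]$ with variance $\sigma^2$ is at least $\frac45\tau^2\sigma^2/(\tau^2+\sigma^2)$. Suppose that $f_0+\sum_iz_ig_i\in\mathcal F$ for all $z\in[-1,1]^d$. Give the $z_i$ independent priors, each least favorable for its own segment, and reveal the other coordinates when $L_i$ is estimated. This gives

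$$R_N^\star(\sigma)\ge\frac45\sum_{i=1}^d\frac{\sigma^2(L_ig_i)^2}{\sigma^2+\|g_i\|^2}. \tag{17}$$

*General classes.* Let $S(\sigma)=\sum_iR_A^\star(\sigma;e_i)$. The one-dimensional theory gives $R_A^\star(\sigma)\le S(\sigma)\le\frac54dR_N^\star(\sigma)$.

For arbitrary $f_i^\pm\in\mathcal F$, apply (17) with $f_0=(2d)^{-1}\sum_i(f_i^++f_i^-)$ and $g_i=(f_i^+-f_i^-)/(2d)$. Taking suprema and using (3), we get

$$R_N^\star(\sigma)\ge\tfrac45d^{-2}S(d\sigma).$$

Since $\sum_i\omega_{e_i}^2\ge\omega^2$, (5) and (6) imply that $S(d\sigma)/S(\sigma)\to d^{2r}$. The upper bound in (15) follows.

*Symmetric classes.* We first prove that, for every $\sigma>0$,

$$R_A^\star(\sigma)\le\tfrac54\,d\,R_N^\star(\sigma/\sqrt d). \tag{18}$$

For a finitely supported prior $\pi$ on $\mathcal F$, let

$$B(\pi)=\min_{k_1,\dots,k_d}\sum_i\Big\{\int(L_if-\langle k_i,f\rangle)^2\,d\pi+\sigma^2\|k_i\|^2\Big\}.$$

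By Lemma 1, $B(\pi)$ is bounded in $\pi$, so all the minimizers lie in one weakly compact ball. The objective is convex and weakly lower semicontinuous in the $k_i$, and affine in $\pi$. The minimax theorem thus gives $R_A^\star(\sigma)\le\sup_\pi B(\pi)$.

Fix $\pi$, let $k_i$ be the minimizers, and put $\rho_i(f)=L_if-\langle k_i,f\rangle$ and $v_i=\sigma^2\|k_i\|^2$. The normal equations are $\int\rho_i(f)f\,d\pi=\sigma^2k_i$. Rotating $\mathbb R^d$ changes none of the risks, so we may assume that $\int\rho_i\rho_j\,d\pi=s_i^2\delta_{ij}$. Then $B(\pi)=\sum_i(s_i^2+v_i)$. An index with $s_i=0$ has $v_i=0$ and can be discarded. For the other indices set $\tilde g_i=s_i^{-1}\int\rho_i(f)f\,d\pi$. Then

$$\|\tilde g_i\|^2=\sigma^2v_i/s_i^2,\qquad L_i\tilde g_i=(s_i^2+v_i)/s_i .$$

If $|z|\le1$, then $\int|\sum_iz_i\rho_i/s_i|\,d\pi\le1$. Symmetry and convexity therefore give $\sum_iz_i\tilde g_i\in\mathcal F$. Apply (17) at noise level $\sigma/\sqrt d$, with $f_0=0$ and $g_i=\tilde g_i/\sqrt d$. The result is $R_N^\star(\sigma/\sqrt d)\ge\frac4{5d}B(\pi)$, which proves (18).

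For $d=1$ this is the required bound. For $d\ge2$ put $\sigma_j=d^{-j/2}$. By (18),

$$\prod_{j=0}^{n-1}\frac{R_A^\star(\sigma_j)}{R_N^\star(\sigma_j)}\le\Big(\frac{5d}4\Big)^n\frac{R_N^\star(\sigma_n)}{R_N^\star(1)} .$$

By (6) and the regularity of $\omega$, $R_N^\star(\sigma)\le S(\sigma)=\sigma^{2r+o(1)}$. Taking $n$th roots gives the upper bound in (16). □

**REMARK 3.** The proof gives the upper bound in (15) for the upper limit of $R_A^\star/R_N^\star$ as well. The bound in (16) is asserted only for the lower limit. By (18), it also holds for the upper limit if $R_N^\star$ is regularly varying with index $2r$.

## 3. Examples

Model (1) depends only on the Hilbert space structure of $L_2$. We may therefore use vector-valued functions on other intervals and transfer the examples by an isometry.

The examples use a discrete form of the Gaussian embedding of Euclidean space in $L_1$. Poorly complemented subspaces of this kind are a classical obstruction to linear recovery; see Mathé (1990) for the noiseless theory.

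Given $0<\eta\le1/4$, choose an odd function $\psi$ with finitely many values such that $E\psi^2(Z_1)=1$ and $E(\psi(Z_1)-Z_1)^2\le\eta^2/d$. Write $[z]$ for the vector obtained by applying $\psi$ to each coordinate of $z$. Let $X=[Z]$, with law $P$ and finite support $\mathcal X$. Then $EX=0$, $EXX^\top=I$ and $E|Z-[Z]|^2\le\eta^2$. Moreover,

$$E|b\cdot X|\ge(\sqrt{2/\pi}-\eta)|b|\ge|b|/2,\qquad b\in\mathbb R^d. \tag{19}$$

For $x\in\mathcal X$ define $U_x\in\mathbb R^{\mathcal X}$ by

$$U_x(y)=\mathbf 1\{x=y\}/P(y)-x\cdot y .$$

Since $E[XU_X(y)]=y-y=0$, the vectors $X$ and $U_X$ are uncorrelated. For a signed measure $\gamma$ on $\mathcal X$, put $b(\gamma)=\sum_x\gamma(x)x$ and $u(\gamma)=\sum_x\gamma(x)U_x$. Then

$$b(\gamma)\cdot y+u(\gamma)(y)=\gamma(y)/P(y),\qquad y\in\mathcal X. \tag{20}$$

Thus $u$ is useless for predicting $b$ linearly under $P$, although by (20) it restricts the possible values of $b$. The restriction is stronger when $\gamma\ge0$.

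### 3.1. The case $0<r<1$

Let $\alpha=r/(2-2r)$, so that $r=\alpha/(\alpha+\frac12)$. For a constant $M>0$, define functions from $(0,\infty)$ to $\mathbb R^d\times\mathbb R^{\mathcal X}$ by

$$f_{s,x}=s^\alpha\mathbf 1_{(0,s]}\,(x,MU_x),\qquad s>0,\ x\in\mathcal X.$$

Let $\mathcal F_\pm$ consist of the mixtures $f_\theta=\int f_{s,x}\,d\theta$, where $\theta$ is a finitely supported signed measure of total variation at most one. Let $\mathcal F_+$ be the subclass with $\theta\ge0$. The target $Lf$ is the $\mathbb R^d$ component of $f(0+)$.

**THEOREM 4.** *Let $0<r<1$. Both problems are regular with exponent $r$. The constants $\eta$ and $M$ can be chosen, depending on $d$ and $r$, so that for all $\sigma>0$*

$$\frac{R_A^\star(\sigma)}{R_N^\star(\sigma)}\ge\frac{d^{1-r}}{50}\ \text{ over }\mathcal F_\pm,\qquad\frac{R_A^\star(\sigma)}{R_N^\star(\sigma)}\ge\frac{d^{\min(1,2-2r)}}{100}\ \text{ over }\mathcal F_+ .$$

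**PROOF.** For $h>0$,

$$f_\theta(0+)-\frac1h\int_0^hf_\theta=(b_h,Mu_h), \tag{21}$$

where $b_h=b(\gamma_h)$, $u_h=u(\gamma_h)$ and $\gamma_h(x)=\sum_ss^\alpha(1-s/h)_+\theta(s,x)$. The total variation of $\gamma_h$ is at most

$$\lambda_h=\int_{s<h}s^\alpha\,d|\theta|\le h^\alpha .$$

In particular, (21) shows that the modulus is finite. The map $f\mapsto c^\alpha f(\cdot/c)$ preserves both classes. It multiplies $L$ by $c^\alpha$ and the norm by $c^{\alpha+1/2}$. As in Donoho and Low (1992), it follows that $\omega_a(\varepsilon)=\varepsilon^r\omega_a(1)$ and that both risks are proportional to $\sigma^{2r}$. We set $\sigma=1$.

*The affine risk.* Use the prior $f=f_{1,X}$, for which $Lf=X$. The first component of $\int_0^1dY$ is $X+Z$, with $Z$ independent of $X$. Every affine statistic is an affine function of $X+Z$ plus a variable uncorrelated with both $X$ and $Z$. The best affine predictor of $X$ is therefore $(X+Z)/2$. For both classes,

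$$R_A^\star(1)\ge d/2. \tag{22}$$

*Reduction to Bayes risks.* It suffices to bound the Bayes risks of finitely supported priors on $\theta$. Indeed, the laws $P_f$ of the data are mutually equivalent. The risk at each $f$ is thus a convex, weakly lower semicontinuous function of $\hat L\in L_2(P_0)$, and at $f=0$ its sublevel sets are bounded. By weak compactness, the minimax theorem for finite parameter sets extends to the whole class.

Fix such a prior and draw $(\theta,Y)$. Draw $\theta'$ from the posterior, independently of $\theta$ given $Y$. The joint law is unchanged when $\theta$ and $\theta'$ are exchanged; this is the device often called the Nishimori identity. Let $\Delta$ denote a quantity computed from $(\theta,Y)$ minus the same quantity computed from $(\theta',Y)$. The Bayes risk equals $\frac12E|\Delta L|^2$.

Put $\bar Y_h=h^{-1}\int_0^hdY$. Its first component is $Lf_\theta-b_h+h^{-1/2}Z_h$, where $Z_h$ is standard normal and independent of $\theta$. Since $\Delta\bar Y_h=0$,

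$$\Delta L=\Delta b_h-h^{-1/2}\Delta Z_h,\qquad E|\Delta Z_h|^2\le4d. \tag{23}$$

We use bandwidths $h_j=4^{-j}h_0$, $0\le j\le J$, where $h_0$ and $J$ depend only on $d$, $r$ and the class. A subscript $j$ will stand for $h_j$.

For $h_*>0$, the second component of $\bar Y_{h_j}-\bar Y_{h_*}$ is $M(u_{h_*}-u_j)$ plus Gaussian noise whose law does not involve $M$ or $\theta$. Hence $E\|\Delta u_j-\Delta u_{h_*}\|_\infty^2=O(M^{-2})$, uniformly in the prior. Also $\|u_{h_*}\|_\infty\le h_*^\alpha\max_x\|U_x\|_\infty$. Once $\eta$ is fixed, we can take $h_*$ small and then $M$ large so that, for every prior,

$$E\|\Delta u_j\|_\infty^2\le\eta^2,\qquad0\le j\le J. \tag{24}$$

By (19) and (20), $\frac12|\Delta b_j|\le2h_j^\alpha+\|\Delta u_j\|_\infty$. Therefore

$$(E|\Delta b_j|^2)^{1/2}\le4h_j^\alpha+2\eta. \tag{25}$$

*The class $\mathcal F_\pm$.* Take $J=0$ and $h_0=d^{1-r}$, so that $h_0^{2\alpha}=d/h_0=d^r$. By (23) and (25), $(E|\Delta L|^2)^{1/2}\le7d^{r/2}$. Thus $R_N^\star(1)\le25d^r$, and (22) gives the first claim.

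*The class $\mathcal F_+$.* Now the measure $\gamma_j'$ computed from $\theta'$ is nonnegative. So (20) yields the one-sided bound

$$\Delta b_j\cdot y\le\gamma_j(y)/P(y)+\|\Delta u_j\|_\infty,\qquad y\in\mathcal X .$$

Evaluate this at $y=[\pm Z_i]$, which has law $P$ and is independent of $\theta$. The first term on the right then has expectation at most $E\lambda_j$. By (25) and Cauchy–Schwarz, replacing $[\pm Z_i]$ by $\pm Z_i$ on the left changes the expectation by at most $\eta(4h_0^\alpha+2\eta)$. Using exchangeability and (24), we obtain for all $i,j\le J$

$$|E\,\Delta Z_i\cdot\Delta b_j|=2|E\,Z_i\cdot\Delta b_j|\le2(E\lambda_j+\delta),\qquad\delta=\eta(1+4h_0^\alpha+2\eta). \tag{26}$$

By (23), $\Delta b_j-\Delta b_{j+1}=h_j^{-1/2}(\Delta Z_j-2\Delta Z_{j+1})$. Take the inner product with $\Delta b_j+\Delta b_{j+1}$, and use (26) and $\lambda_{j+1}\le\lambda_j$. This gives

$$E|\Delta b_j|^2-E|\Delta b_{j+1}|^2\le12\,h_j^{-1/2}(E\lambda_j+\delta). \tag{27}$$

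Put $\tau_j=h_j^{\alpha+1/2}$ and $D=\max(1,d^{2r-1})$. Choose $h_0$ so that $\tau_0=d$, and let $J$ be the first index with $\tau_J\le1$. For $j<J$ we have $h_j^{\alpha-1/2}=\tau_j^{2r-1}\le D$. Since $h_j^{-1/2}$ doubles at each step,

$$\sum_{j<J}h_j^{-1/2}\lambda_j=\int s^\alpha\sum_{j<J:\ h_j>s}h_j^{-1/2}\,d\theta\le2D .$$

Choose $\eta$ so small that $12\delta\sum_{j<J}h_j^{-1/2}\le3/4$. By (25), $E|\Delta b_J|^2\le81/4$. Summing (27) gives

$$E|\Delta b_0|^2\le24D+21\le45D .$$

Finally, $d/h_0=d^{2r-1}\le D$, so (23) gives $\frac12E|\Delta L|^2\le45D+4D$. Thus $R_N^\star(1)\le49D$. Together with (22), this proves the second claim. □

### 3.2. The case $r=0$

We use a vector analogue of the logarithmic classes of Cai and Low (2003). Let $\phi(s)=1/\ln(e/s)$, and let $Q\subset\mathbb R^d\times\mathbb R^m$, $m\ge0$, be compact, convex and symmetric. Let $\mathcal F(Q)$ be the symmetric convex class of measurable functions $f:[0,1]\to\mathbb R^{d+m}$ such that

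$$f(0)\in\mathbb R^d\times\{0\},\qquad f(s)-f(0)\in\phi(s)Q\quad(0<s\le1).$$

Define $L$ by $f(0)=(Lf,0)$, and put $Q_0=\{t:(t,0)\in Q\}$.

**THEOREM 5.** *If $Q_0\neq\{0\}$, the problem is regular with exponent $0$, and*

$$\omega_a(\varepsilon)/\phi(\varepsilon^2)\longrightarrow2\max_{t\in Q_0}a\cdot t. \tag{28}$$

*Hence every normalized seminorm is a shape with exponent $0$. If $Q$ is the convex hull of the points $\pm(x,U_x)$, $x\in\mathcal X$, then $Q_0\ne\{0\}$ and*

$$\liminf_{\sigma\to0}R_A^\star(\sigma)/R_N^\star(\sigma)\ge d/16 .$$

**PROOF.** For $t\in\phi(\varepsilon^2)Q_0$, the functions $\pm(t,0)\mathbf 1_{[0,\varepsilon^2]}$ belong to the class. For small $\varepsilon$ they are at distance at most $\varepsilon$. This gives the lower bound in (28).

Conversely, let $g\in\mathcal D$ with $\|g\|\le\varepsilon$, and put $h=\varepsilon^2\ln^4(1/\varepsilon)$. Then $\phi(h)\sim\phi(\varepsilon^2)$. The average of $g$ over $[0,h]$ has length at most $\ln^{-2}(1/\varepsilon)=o(\phi(h))$, and it differs from $(Lg,0)$ by an element of $2\phi(h)Q$. Since $Q$ is compact, the vectors $Lg/\phi(\varepsilon^2)$ are bounded and all their limit points lie in $2Q_0$. This proves (28), and regularity follows because $\phi$ varies slowly. To obtain a given shape $N$, take $m=0$ and let $Q$ have support function $N$.

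Now let $Q$ be the stated convex hull. The measure $\gamma(x)=P(x)x_1$ has total variation at most one, with $b(\gamma)=e_1$ and $u(\gamma)=0$. So $e_1\in Q_0$.

For the affine risk, use the prior under which $f$ equals $\phi(\sigma^2)(X,0)$ on $[0,\sigma^2]$ and $-\phi(\sigma^2)(0,U_X)$ elsewhere. The first component of $\bar Y_{\sigma^2}$ is $\phi(\sigma^2)X+Z$. The argument for (22) gives

$$R_A^\star(\sigma)\ge\frac{d\,\phi^2(\sigma^2)}{1+\phi^2(\sigma^2)}. \tag{29}$$

For the minimax risk, consider the seminorm

$$\kappa(b,u)=\sum_yP(y)|b\cdot y+u(y)| .$$

By (20), $\kappa\le1$ on $Q$. By (19), $\kappa(b,0)\ge|b|/2$. With $h=\sigma^2\ln^4(1/\sigma)$ we have $\bar Y_h\in(Lf,0)+\phi(h)Q+\xi$, where the noise $\xi$ satisfies $E|\xi|^2=o(\phi^2(h))$. Let $\hat L$ minimize $\kappa(\bar Y_h-(t,0))$ over $t\in\mathbb R^d$. Then

$$|\hat L-Lf|\le2\kappa(\hat L-Lf,0)\le4\{\phi(h)+\kappa(\xi)\}.$$

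Hence $R_N^\star(\sigma)\le(16+o(1))\phi^2(\sigma^2)$. Comparison with (29) completes the proof. □

**REMARK 4.** At $r=0$, affine estimators can already be inefficient for $d=2$. Let $P$ instead be uniform on the vertices of a regular polygon with center $0$ and circumradius $\sqrt2$. Its mean is zero and its covariance is $I$, so (20) and (29) remain valid. Also $\kappa(b,0)\ge c|b|$, where $c\to2\sqrt2/\pi$ as the number of vertices grows.

For $\delta>0$, the convex set $\{t:\kappa(\bar Y_h-(t,0))\le(1+\delta)\phi(h)\}$ has diameter at most $2(1+\delta)\phi(h)/c$. It contains $Lf$ with probability tending to one, uniformly in $f$. Estimate $Lf$ by the center of the smallest disc containing this set, or by the previous estimator if the set is empty. The error is always $O(\phi(h)+\kappa(\xi))$. By Jung's theorem, the radius of the disc is at most the diameter of the set divided by $\sqrt3$. Letting $\delta\to0$ gives $\liminf R_A^\star/R_N^\star\ge3c^2/2$. This bound can be made arbitrarily close to $12/\pi^2>1$.
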